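# Parametric complexity of sums of determinants and a class of minimum low-rank cost spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the family of $n$-subsets $B$ of an $m$-set on which a sum of $r$ determinants $\det A^1_B+\dots+\det A^r_B$ does not vanish. We prove that every $p$-dimensional linear image of its polytope has $m^{O(\log(2r)(p+\log m))}$ vertices, whatever the size of the coefficients. Over the rationals or a finite field, the vertices can be listed deterministically within this bound times a polynomial in the input length. This gives an exact algorithm for finding a spanning tree, or a base of a represented matroid, whose cost is quasiconcave in $p$ arbitrary linear criteria and depends arbitrarily on $q$ linear criteria with coefficients in $\{0,\dots,\Delta\}$. For fixed $p$ and $q$, its time is $(m\Delta)^{O(\log^2 m)}$ times a polynomial. It also gives a quasi-polynomial approximation scheme that satisfies one quasiconcave budget constraint exactly. For general matroids the corresponding vertex bound is false.

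**Key words:** Global optimization, low rank structure, parametric optimization, spanning tree, linear matroid, quasi-polynomial algorithm.

## 1. Introduction

A cost function has low rank if it depends on the solution only through a few linear criteria [15]. For paths in a network, Kuno [16] used two ways of exploiting this structure. If the cost is quasiconcave, it suffices to examine the optimal solutions of a problem with a parametric linear objective. If a criterion has small integer coefficients, its value can instead be treated as a parametric right-hand side. The second method needs no quasiconcavity and leaves the other criterion unrestricted.

For paths the two methods can be combined. The right-hand side is absorbed into a layered network, and a one-parameter shortest path problem on $N$ nodes has $N^{O(\log N)}$ breakpoints [11]. For spanning trees no such construction is available, and the earlier results fall into three groups.

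- Without a side criterion, a quasiconcave function of a fixed number of arbitrary criteria can be minimized in polynomial time, because the greedy solution depends only on the order of the edges [14,19].
- If *all* of a fixed number of criteria have small coefficients, determinant methods handle any cost function [3,4,5].
- One arbitrary criterion can be minimized subject to an equation in one binary criterion [10]. For a general side criterion the problem is $\mathcal{NP}$-hard [1], and there are approximation schemes [20,12]. The scheme of Hassin and Levin [12] has dependence $(1/\varepsilon)^{O(1/\varepsilon)}$ on the accuracy; see [7] for a recent account.

Eisenbrand, Rohwedder and Węgrzycki [8] point out that the determinant methods do not optimize an unrestricted criterion. With two unrestricted criteria there is a further obstacle. To our knowledge, no subexponential bound was known even on the *number* of solutions that are optimal for some parameter value under an equation with polynomially bounded coefficients.

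In this paper, we prove a quasi-polynomial bound on this number and give an algorithm that lists the solutions. The result holds for the support of any sum of $r$ determinants, with arbitrary cancellation among the terms (Theorem 4.3). It rests on a substitute for the greedy property: *the order of the subsets of size $O(\log r)$ determines a quasi-polynomial list that contains the optimal solution.* The two parametric methods can therefore be combined for spanning trees and represented matroids (Corollary 4.4). With randomization, they can also be combined for assignments whose unrestricted criteria are carried by the nodes on one side (Corollary 4.5). Our bounds are not polynomial, and we do not show that they are best possible.

Two ingredients are borrowed. Lemma 3.1 is the exterior algebra argument of Lovász [17], in the weighted form used for representative families by Fomin et al. [9]. Lemma 3.2 uses a fingerprint argument of the kind found in work on containers and spread families [21,2]. We combine these with repeated complementation, which halves the size of the unknown set at each step.

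Section 2 states the problem and reduces it to sums of determinants. Section 3 shows how to enclose an optimal solution in a slightly larger set. Section 4 gives the algorithm, the main theorem and a counterexample for general matroids. Section 5 treats side criteria with large coefficients.

## 2. Minimum low-rank cost base problem

Let $E=\{1,\dots,m\}$, $m\geqslant2$, and let $A$ be an $n\times m$ matrix of rank $n\geqslant1$ over a field $K$. For $B\subseteq E$, we write $A_B$ for the submatrix with columns $B$, in increasing order. An $n$-set $B$ is a *base* if $\det A_B\ne0$. If $A$ is the oriented incidence matrix of a connected graph with one row removed, the bases are the spanning trees.

In statements about running time, $K$ is $\mathbb Q$ or a finite field, and $\ell$ is the binary length of the input. Statements about numbers of vertices hold over any field.

Each $e\in E$ carries vectors $c_e\in\mathbb Z^p$ and $d_e\in\mathbb Z^q$, where $p,q\geqslant1$. We write $c(B)=\sum_{e\in B}c_e$, and similarly for other weights. Our problem is

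$$\text{(MLRB)}\qquad\text{minimize }\{g(c(B),d(B))\mid B\text{ is a base}\},$$

where $g$ takes values in $\mathbb R\cup\{+\infty\}$ and is accessed by comparing its values. We assume:

(i) $d_e\in\{0,\dots,\Delta\}^q$ for every $e$, where $\Delta\geqslant1$;

(ii) for each $b$, the function $g(\cdot,b)$ is quasiconcave on a convex set containing $c(B)$ for every base $B$.

The $c_e$ are unrestricted, and no monotonicity or continuity is needed. A monotonic function of one variable is quasiconcave. Hence the case $p=q=\Delta=1$ includes the spanning tree version of the class studied in [16].

PROPOSITION 2.1. *Problem (MLRB) is $\mathcal{NP}$-hard for spanning trees if (ii) is dropped, or if $\Delta$ may be exponentially large.*

*Proof.* This is the usual reduction from PARTITION. Given positive integers $s_1,\dots,s_k$, take a path of $k$ doubled edges, and label the two copies of the $i$th edge $(s_i,0)$ and $(0,s_i)$. Let the cost of a tree be the larger coordinate of its total label. The minimum is $\frac12\sum s_i$ if and only if a partition exists. For the first assertion, take the label as $c_e$ and let $d_e=0$. For the second, take the label as $(c_e,d_e)$. □

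For a family $\mathcal B$ of subsets of $E$, let

$$Q(\mathcal B)=\operatorname{conv}\{c(B)\mid B\in\mathcal B\}.$$

We call $\mathcal F\subseteq\mathcal B$ *complete* if every vertex of $Q(\mathcal B)$ equals $c(B)$ for some $B\in\mathcal F$. Let $\mathcal B_b$ be the family of bases with $d(B)=b$. A quasiconcave function attains its minimum over a polytope at a vertex. To solve (MLRB), it therefore suffices to find a complete subfamily of $\mathcal B_b$ for each $b\in\{0,\dots,n\Delta\}^q$. Such a subfamily also solves

$$[\mathrm P(\lambda,b)]\qquad\text{minimize }\{\lambda\cdot c(B)\mid B\text{ is a base},\ d(B)=b\}$$

for all $\lambda\in\mathbb R^p$ at once.

In general $\mathcal B_b$ is not the family of bases of a matroid, but it retains the following structure. We call a family *determinantal of size $n$ and order $r$* if it has the form

$$\mathcal B=\Big\{B\subseteq E\ \Big|\ |B|=n,\ \sum_{j=1}^r\det A^j_B\ne0\Big\}\tag{2.1}$$

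for some $n\times m$ matrices $A^1,\dots,A^r$ over $K$. These matrices need not have full rank.

LEMMA 2.2. *Let $A(t)$ be an $n\times m$ matrix over $K[t]$ whose $n\times n$ minors have degree less than $r$, and suppose $|K|\geqslant r$. For $0\leqslant\beta<r$, the $n$-sets $B$ for which $t^\beta$ has a nonzero coefficient in $\det A(t)_B$ form a determinantal family of order $r$.*

*Proof.* Choose distinct $t_1,\dots,t_r\in K$. The Vandermonde matrix is nonsingular, so there are $\gamma_j\in K$ such that $\sum_j\gamma_jP(t_j)$ is the coefficient of $t^\beta$ in $P$, for every polynomial $P$ of degree less than $r$. Let $A^j$ be $A(t_j)$ with its first row multiplied by $\gamma_j$. □

To apply the lemma, put

$$r=(n\Delta+1)^q,\qquad\kappa(b)=\sum_{i=1}^qb_i(n\Delta+1)^{i-1}.\tag{2.2}$$

The linear map $\kappa$ is a bijection from $\{0,\dots,n\Delta\}^q$ to $\{0,\dots,r-1\}$. Multiply column $e$ of $A$ by $t^{\kappa(d_e)}$. Then $\det A(t)_B=t^{\kappa(d(B))}\det A_B$, and hence **$\mathcal B_b$ is determinantal of order $(n\Delta+1)^q$**. If $|K|<r$, we first pass to an extension field with between $r$ and $r^2$ elements. Such a field can be found by exhaustive search in time polynomial in $r$, and the bases do not change.

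## 3. Covers of a determinantal family

Let $\mathcal B$ be a determinantal family of size $n\geqslant1$ and order $r$ on a ground set $U\subseteq E$. Throughout the rest of the paper,

$$h=\lfloor\log_{3/2}r\rfloor+1,\qquad\text{so that}\quad(2/3)^hr<1.\tag{3.1}$$

A weight $w\in\mathbb R^U$ is *generic* if distinct subsets of $U$ have distinct weights. It then induces a linear order $\prec$ on the $h$-subsets of $U$, with lighter sets first. If $\mathcal B\ne\emptyset$, it has a unique lightest member. The constructions of this section use only $\prec$ and the matrices, not $w$ itself.

### 3.1. STANDARD SETS

Suppose $n\geqslant h$. For $S\subseteq U$, let $a^j_S$ be the exterior product of the columns of $A^j_S$. For $|S|=h$, put

$$a_S=(a^1_S,\dots,a^r_S)\in\big(\textstyle\bigwedge^hK^n\big)^r.$$

The coordinates of this vector are the $r\binom nh$ minors of order $h$ of $A^1_S,\dots,A^r_S$. We call an $h$-set $S$ *standard* if

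$$a_S\notin\operatorname{span}\{a_{S'}\mid S'\subseteq U,\ |S'|=h,\ S'\prec S\}.$$

LEMMA 3.1. *There are at most $r\binom nh$ standard sets. If $\prec$ is induced by a generic weight $w$ and $X$ is the lightest member of $\mathcal B$, then every $h$-subset of $X$ is standard.*

*Proof.* The vectors of the standard sets are linearly independent, which gives the first assertion.

Let $S\subseteq X$, $|S|=h$, and $Z=X\setminus S$. Identify $\bigwedge^nK^n$ with $K$, and define the linear functional

$$\psi(y^1,\dots,y^r)=\sum_{j=1}^ry^j\wedge a^j_Z .$$

If an $h$-set $S'$ meets $Z$, then $\psi(a_{S'})=0$. Otherwise

$$\psi(a_{S'})=\pm\sum_{j=1}^r\det A^j_{S'\cup Z},$$

because the sign caused by sorting the columns does not depend on $j$. In particular, $\psi(a_S)\ne0$.

If $S$ were not standard, some $S'\prec S$ would have $\psi(a_{S'})\ne0$. Then $S'$ would be disjoint from $Z$, and $S'\cup Z$ would be a member of $\mathcal B$ lighter than $X$, a contradiction. □

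### 3.2. CONSTRUCTION OF THE COVER

By Lemma 3.1, at least a fraction $1/r$ of the standard sets lie inside the unknown set $X$. Since $r^{1/h}<3/2$, this is enough to enclose $X$ in a set at most $3/2$ times as large.

LEMMA 3.2. *From $A^1,\dots,A^r$ and $\prec$, one can construct in $m^{O(h)}$ operations a collection $\mathrm{COVER}$ of at most $m^h$ subsets of $U$ with the following properties:*

(a) *$n\leqslant|L|\leqslant3n/2$ for every $L\in\mathrm{COVER}$;*

(b) *if $\mathcal B\ne\emptyset$, then for every generic weight inducing $\prec$, the lightest member of $\mathcal B$ is contained in some $L\in\mathrm{COVER}$.*

*Proof.* If $n<h$, take all $n$-subsets of $U$. Suppose $n\geqslant h$. For $T\subseteq U$ with $|T|=s\leqslant h$, let $N(T)$ be the number of standard sets containing $T$, and put

$$\nu(T)=N(T)\Big/\binom{n-s}{h-s}.$$

For $s<h$, double counting gives $\sum_{e\in U\setminus T}N(T\cup\{e\})=(h-s)N(T)$. Since $\binom{n-s}{h-s}=\frac{n-s}{h-s}\binom{n-s-1}{h-s-1}$, it follows that

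$$\sum_{e\in U\setminus T}\nu(T\cup\{e\})=(n-s)\,\nu(T).\tag{3.2}$$

For each $T$ with $s<h$ and $\nu(T)>0$, define

$$L(T)=T\cup\{e\in U\setminus T\mid\nu(T\cup\{e\})>\tfrac23\nu(T)\}.$$

By (3.2), $|L(T)|\leqslant s+\frac32(n-s)\leqslant\frac32n$. Let COVER consist of those $L(T)$ with at least $n$ elements. Then (a) holds, and there are at most $\sum_{s<h}m^s\leqslant m^h$ sets. The standard sets are found by Gaussian elimination on a matrix with $r\binom nh$ rows and at most $m^h$ columns. As $r<m^h$, the construction takes $m^{O(h)}$ operations.

For (b), let $X$ be the lightest member. Lemma 3.1 gives

$$\nu(\emptyset)\leqslant r,\qquad\nu(T)\geqslant1\quad\text{for all }T\subseteq X\text{ with }|T|\leqslant h.\tag{3.3}$$

Choose $T\subseteq X$ of maximum cardinality subject to $|T|\leqslant h$ and

$$\nu(T)\leqslant(2/3)^{|T|}r.$$

The empty set qualifies, so $T$ exists. By (3.1) and (3.3), we have $|T|<h$ and $\nu(T)>0$. For every $e\in X\setminus T$, maximality gives

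$$\nu(T\cup\{e\})>(2/3)^{|T|+1}r\geqslant\tfrac23\nu(T).$$

Hence $X\subseteq L(T)$. In particular $|L(T)|\geqslant n$, so $L(T)\in\mathrm{COVER}$. □

### 3.3. COMPLEMENTATION

Once $X\subseteq L$, it remains to find $L\setminus X$, which has at most $n/2$ elements. This is a problem of the same type and the same order.

LEMMA 3.3. *Let $L\subseteq U$ and $|L|>n$. Then $\{L\setminus B\mid B\in\mathcal B,\ B\subseteq L\}$ is a determinantal family on $L$ of size $|L|-n$ and order $r$. Matrices $\bar A^1,\dots,\bar A^r$ defining it can be computed in $O(rm^3)$ field operations.*

*Proof.* Number the elements of $L$ as $1,\dots,|L|$, preserving their order. If $A^j_L$ has rank less than $n$, let $\bar A^j$ be the zero matrix with $|L|-n$ rows. Otherwise append $|L|-n$ rows to $A^j_L$ to obtain a square matrix $G$ with $\det G=1$. Let $\bar A^j$ consist of the last $|L|-n$ rows of the transpose of $G^{-1}$. For every $n$-set $B\subseteq L$,

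$$\det\bar A^j_{L\setminus B}=(-1)^{n(n+1)/2+\sum_{e\in B}e}\det A^j_B .$$

In the first case both sides vanish, and in the second this is Jacobi's identity for complementary minors. The sign does not depend on $j$. Thus $\sum_j\det\bar A^j_{L\setminus B}$ vanishes if and only if $\sum_j\det A^j_B$ does. □

## 4. Parametric algorithm

### 4.1. LIST OF CANDIDATES

We alternate Lemmas 3.2 and 3.3. In the procedure below, $\succ$ is the reverse of $\prec$, restricted to the $h$-subsets of $L$.

> **procedure** LIST$(U,n,A^1,\dots,A^r,\prec)$
> **begin**
> &emsp;construct COVER by Lemma 3.2, and set $\mathcal C:=\emptyset$;
> &emsp;**for** each $L\in\mathrm{COVER}$ **do**
> &emsp;&emsp;**if** $|L|=n$ **then** add $L$ to $\mathcal C$
> &emsp;&emsp;**else begin**
> &emsp;&emsp;&emsp;compute $\bar A^1,\dots,\bar A^r$ by Lemma 3.3;
> &emsp;&emsp;&emsp;**for** each $Y\in\mathrm{LIST}(L,|L|-n,\bar A^1,\dots,\bar A^r,\succ)$ **do** add $L\setminus Y$ to $\mathcal C$
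> &emsp;&emsp;**end**;
> &emsp;**return** $\mathcal C$
> **end**;

LEMMA 4.1. *LIST returns at most $m^{h(1+\log_2n)}$ sets of size $n$, in $m^{O(h\log(2n))}$ operations. If $\mathcal B\ne\emptyset$, then for every generic weight inducing $\prec$, the lightest member of $\mathcal B$ is among them.*

*Proof.* A recursive call has size between $1$ and $n/2$. Hence the recursion has at most $1+\log_2n$ levels, with at most $m^h$ branches at each call. This gives both bounds.

We prove the last assertion by induction on $n$. Let $w$ induce $\prec$, and let $X$ be the lightest member. By Lemma 3.2, some $L\in\mathrm{COVER}$ contains $X$. If $|L|=n$, as is always the case for $n=1$, then $X=L$ is returned.

Otherwise, note that $-w(L\setminus B)=w(B)-w(L)$ for every $B\subseteq L$. Thus $L\setminus X$ is the lightest member of the family in Lemma 3.3 for the generic weight $-w$. This weight induces $\succ$. By induction the recursive call returns $L\setminus X$, so $X$ is added to $\mathcal C$. □

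The order $\prec$ need not determine the optimum itself, so a list is necessary.

EXAMPLE 4.2. Take a path of $k+1$ doubled edges. One edge of each pair has $d_e=w_e=0$. Of the other edges, $k$ have $d_e=w_e=1$, and the last has $d_e=k$ and $w_e=k\pm\frac12$. Exactly two trees have $d(B)=k$, and the sign decides which is lighter. For large $k$ we have $h=O(\log k)<k$. Both signs then induce the same order on $h$-sets, if ties are broken by the same small perturbation.

### 4.2. DESCRIPTION OF THE ALGORITHM

For $\lambda\in\mathbb R^p$, order the $h$-subsets $S$ of $E$ by $\lambda\cdot c(S)$, breaking ties by $\sum_{e\in S}2^e$. Call this order $\prec_\lambda$. Let $\mathcal H$ be the set of hyperplanes

$$\{\lambda\mid\lambda\cdot(c(S)-c(S'))=0\},\qquad|S|=|S'|=h,\quad c(S)\ne c(S').$$

The order $\prec_\lambda$ is constant on each open cell of this arrangement. Since $|\mathcal H|+1\leqslant m^{2h}$, the number of cells is at most

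$$\sum_{i=0}^p\binom{|\mathcal H|}{i}\leqslant(|\mathcal H|+1)^p\leqslant m^{2hp}.\tag{4.1}$$

> **algorithm** PARAMETRIC_LIST
> **begin**
> &emsp;compute a set $\Lambda$ containing one rational point of each open cell of $\mathcal H$;
> &emsp;$\mathcal F:=\emptyset$;
> &emsp;**for** each $\lambda\in\Lambda$ **do**
> &emsp;&emsp;**for** each $B\in\mathrm{LIST}(E,n,A^1,\dots,A^r,\prec_\lambda)$ **do**
> &emsp;&emsp;&emsp;**if** $\sum_j\det A^j_B\ne0$ **then** add $B$ to $\mathcal F$
> **end**;

THEOREM 4.3. *Let $\mathcal B$ be a determinantal family of size $n$ and order $r$ on $m$ elements, and let $h=\lfloor\log_{3/2}r\rfloor+1$. For arbitrary $c_e\in\mathbb R^p$, the polytope $Q(\mathcal B)$ has at most*

$$m^{h(2p+1+\log_2n)}\tag{4.2}$$

*vertices. If the $c_e$ are integral and the matrices are given over $\mathbb Q$ or a finite field, PARAMETRIC_LIST yields a complete subfamily of at most this cardinality in $m^{O(h(p+\log m))}\ell^{O(1)}$ time.*

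*Proof.* By (4.1) and Lemma 4.1, $|\mathcal F|$ is at most (4.2). Clearly $\mathcal F\subseteq\mathcal B$.

Let $v$ be a vertex of $Q(\mathcal B)$. The vectors $\mu$ for which $v$ is the unique minimizer of $\mu\cdot y$ over $Q(\mathcal B)$ form a nonempty open set. Choose such a $\mu$ outside all hyperplanes of $\mathcal H$, and let $\lambda\in\Lambda$ lie in the same cell.

For sufficiently small $\eta>0$, the weight $w_e=\mu\cdot c_e+\eta2^e$ orders all subsets $S$ of $E$ first by $\mu\cdot c(S)$ and then by $\sum_{e\in S}2^e$. It is therefore generic, and it induces $\prec_\mu$, which equals $\prec_\lambda$. Its lightest member $X\in\mathcal B$ satisfies $c(X)=v$. By Lemma 4.1, $X$ is added to $\mathcal F$ in the iteration for $\lambda$. Hence $\mathcal F$ is complete. This argument applies to real $c_e$ and to any field, so it proves the vertex bound.

It remains to bound the time. To construct $\Lambda$, insert the hyperplanes one at a time. For each current cell, use linear programming to decide which open sides of the new hyperplane it meets, and to find a rational point on each. By (4.1), this takes $m^{O(hp)}\ell^{O(1)}$ time.

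Lemma 4.1 bounds the number of operations in each call of LIST. Over $\mathbb Q$, each application of Lemma 3.3 multiplies the length of the entries by at most $m^{O(1)}$. All entries therefore have length $m^{O(\log m)}\ell$. Gaussian elimination takes time polynomial in the length of its input, and the stated bound follows. □

### 4.3. TREES AND ASSIGNMENTS

COROLLARY 4.4. *Under conditions (i) and (ii), problem (MLRB) can be solved deterministically in*

$$m^{O(q\log(n\Delta+1)\,(p+\log m))}\,\ell^{O(1)}\tag{4.3}$$

*time, counting a comparison of two values of $g$ as one step. The algorithm produces a family of bases, independent of $g$, that contains an optimal solution of every feasible problem $[\mathrm P(\lambda,b)]$.*

*Proof.* Apply Theorem 4.3 to each of the $r=(n\Delta+1)^q$ families $\mathcal B_b$, using the matrices of Lemma 2.2. Here $h=O(q\log(n\Delta+1))$ and $r<m^h$, so building these matrices also fits within (4.3). Output the best base in the union of the complete subfamilies. □

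For fixed $p$ and $q$, the bound is $(m\Delta)^{O(\log^2m)}\ell^{O(1)}$. It remains quasi-polynomial when $p$, $q$ and $\log\Delta$ are all polylogarithmic in $m$.

The small criteria need not be carried by the same objects as the large ones. Consider a bipartite graph with node classes $R$ and $E$, where $|R|=n$. Each node $e\in E$ has an arbitrary vector $c_e\in\mathbb Z^p$, and each edge $(i,e)$ has a vector $d_{ie}\in\{0,\dots,\Delta\}^q$. An *assignment* is a matching $M$ covering $R$, and $B(M)\subseteq E$ is the set of nodes of $E$ that it uses. One may regard $c$ as production costs and $d$ as transportation costs.

COROLLARY 4.5. *Suppose an assignment exists, and each $g(\cdot,b)$ is quasiconcave on a convex set containing all $c(B(M))$. There is a randomized algorithm with running time (4.3) that, with probability at least $1/2$, finds an assignment minimizing $g(c(B(M)),d(M))$.*

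*Proof.* Take $r$ and $\kappa$ from (2.2). Let $A(t)$ have entry $x_{ie}t^{\kappa(d_{ie})}$ for each edge $(i,e)$, and zero elsewhere. The coefficient of $t^{\kappa(b)}$ in $\det A(t)_B$ is a polynomial $P_{B,b}(x)$ of degree at most $n$. Its monomials correspond bijectively to the assignments with $B(M)=B$ and $d(M)=b$.

Choose the $x_{ie}$ independently and uniformly from $\{1,\dots,nr2^{m+1}\}$. A nonzero $P_{B,b}$ vanishes with probability at most $1/(r2^{m+1})$ [22]. There are at most $r2^m$ pairs $(B,b)$, so with probability at least $1/2$ none of the nonzero polynomials vanishes. This use of random determinants is classical; see [18].

In that event, Lemma 2.2 represents each family $\{B(M)\mid d(M)=b\}$ exactly, and Theorem 4.3 yields an optimal pair $(B,b)$. To recover $M$, note that $P_{B,b}$ is linear in the variables of each row. We can therefore process the rows in turn, setting all but one variable of the row to zero while keeping the value nonzero. The remaining variables give the assignment. □

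Without a side criterion, a fixed-dimensional image of the base polytope of *any* matroid has polynomially many vertices [19]. With a side criterion, the matroid axioms alone no longer give a quasi-polynomial bound.

EXAMPLE 4.6. We use the following fact [6, Lemma 2.2]. For $0<n<m$, a positive integer $b$ and any family $\Pi$ of $n$-subsets of $\{1,\dots,m\}$ with element sum $b$, there is a matroid whose bases are the members of $\Pi$ together with all $n$-sets whose sum is not $b$.

Let $m=4k^2$, $n=2k^2$ and $d_e=e$. Divide $E$ into blocks $\{4s+1,\dots,4s+4\}$, and index the blocks by pairs $(i,j)\in\{0,\dots,k-1\}^2$. For $x\in\{0,1\}^k$, let $B_x$ contain the first and fourth elements of block $(i,j)$ if $x_ix_j=1$, and the second and third otherwise. All the $B_x$ have the same element sum $b$. Take $\Pi=\{B_x\mid x\in\{0,1\}^k\}$, so that $\mathcal B_b=\Pi$.

Give the first element of block $(i,j)$ the vector $(2^i,2^{2i})$ if $i=j$, and $(0,2^{i+j})$ otherwise. Give all other elements the zero vector. Then

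$$c(B_x)=(z,z^2),\qquad z=\sum_i2^ix_i .$$

These points lie on a parabola. Thus $Q(\mathcal B_b)$ has $2^k=2^{\sqrt m/2}$ vertices, although $p=2$, $q=1$ and $\Delta=m$.

## 5. Concluding remark

We have shown that a quasiconcave dependence on large criteria can be combined with an arbitrary dependence on small ones, at quasi-polynomial cost. If the side criteria are also large, rounding them gives an approximation in which the quasiconcave part suffers no error.

THEOREM 5.1. *Let $A$ and $c$ be as in Section 2, let $u^1,\dots,u^q$ be arbitrary nonnegative integer weights on $E$, and let $0<\varepsilon\leqslant1$ be rational. In $m^{O(q\log(2n/\varepsilon)(p+\log m))}\ell^{O(1)}$ time, one can construct a family $\mathcal F$ of bases with the following property. For every base $B^*$ and every function $\varphi$ that is quasiconcave on the convex hull of the vectors $c(B)$, some $B\in\mathcal F$ satisfies*

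$$\varphi(c(B))\leqslant\varphi(c(B^*)),\qquad|u^i(B)-u^i(B^*)|\leqslant\varepsilon\,u^i(B^*)\quad(i=1,\dots,q).$$

*Proof.* Try each of the at most $m^q$ vectors $(M_1,\dots,M_q)$ with $M_i\in\{u^i_e\mid e\in E\}$. Discard every element with $u^i_e>M_i$ for some $i$, and skip the vector if no base remains. Put $\theta_i=\varepsilon M_i/n$ and $d^i_e=\lceil u^i_e/\theta_i\rceil$, with $d^i_e=0$ if $M_i=0$. Condition (i) then holds with $\Delta=\lceil n/\varepsilon\rceil$. Let $\mathcal F$ be the union of all the complete subfamilies constructed as in Corollary 4.4.

Given $B^*$, consider the choice $M_i=\max_{e\in B^*}u^i_e$. By completeness and quasiconcavity, the family for this choice contains a base $B$ with $d(B)=d(B^*)$ and $\varphi(c(B))\leqslant\varphi(c(B^*))$. Both $u^i(B)$ and $u^i(B^*)$ lie between $\theta_id^i(B)-n\theta_i$ and $\theta_id^i(B)$. They therefore differ by at most $\varepsilon M_i\leqslant\varepsilon u^i(B^*)$. □

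For example, suppose the edges of a graph have construction costs $u_e$ and independent normal lengths with integral means $c^1_e$ and variances $c^2_e$. Requiring the total length to be at most $W$ with a prescribed probability of at least $1/2$ amounts to

$$c^1(B)+\zeta\sqrt{c^2(B)}\leqslant W$$

for some $\zeta\geqslant0$. The left-hand side is concave in $c(B)$. For rational $\zeta$ and $W$, Theorem 5.1 decides feasibility and finds a tree that satisfies this constraint exactly and costs at most $1+\varepsilon$ times the optimum. The time is $(m/\varepsilon)^{O(\log^2m)}\ell^{O(1)}$, which remains quasi-polynomial for inverse polynomial $\varepsilon$. The same holds for a multiplicative budget $c^1(B)c^2(B)\leqslant W$ with nonnegative criteria.

We have not determined whether the number of vertices in Theorem 4.3 is polynomial in $m$ and $r$ for fixed $p$. Nor does our method cover assignments or arborescences whose large criteria are carried by the arcs.
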